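# Normality of Generalized Euler-Lagrange Conditions for Non-Convex State Constraints in the Absence of Chattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state constrained Bolza problems with a free right end-point, under the classical inward pointing condition. The velocity sets are bounded, continuous in time and Lipschitz in the state. The costs are Lipschitz, with measurable time dependence. A theorem of Bettiol, Khalil and Vinter gives the Euler-Lagrange condition in normal form when the state constraint is convex and a qualification holds at the initial point. We prove that both requirements can be dropped if the minimizer does not chatter on a face of the velocity set, for instance if its velocity is piecewise continuous. Chattering is permitted at times where one of four other local conditions holds, and the resulting theorem contains the earlier one. We also characterize the dynamics in this class for which normality holds for all such costs and all closed constraints satisfying the inward pointing condition. For convex state constraints, the initial qualification can be replaced by a Dini condition at the initial time, and this condition is sharp.

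**Keywords:** Optimal control, normality, differential inclusions, state constraints, chattering

## 1. Introduction

The subject of this paper is the problem

$$(P)\begin{cases}\text{Minimize } J(x):=g(x(S),x(T))+\int_S^T L(t,x(t),\dot x(t))\,dt\\ \text{over } x\in W^{1,1}([S,T];\mathbb R^n)\text{ such that}\\ \dot x(t)\in F(t,x(t))\ \text{ a.e.},\\ x(t)\in A\ \text{ for all } t\in[S,T],\qquad x(S)\in E_0.\end{cases}$$

Absolutely continuous solutions of the differential inclusion are called *$F$-trajectories*. They are *feasible* if they also satisfy the last line of $(P)$. A feasible $\bar x$ is a *$W^{1,1}$ local minimizer* if it minimizes $J$ among the feasible trajectories in some $W^{1,1}$ neighborhood of $\bar x$. We ask whether the Euler-Lagrange condition then holds with cost multiplier $1$ and a finite state constraint measure. Throughout, *normality* means the existence of such multipliers.

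One route to normality, going back to [17], uses linear estimates on the distance from an arbitrary trajectory to the feasible ones. For a running cost that depends on $\dot x$ and is only measurable in $t$, these estimates are needed in the $W^{1,1}$ norm. Under the classical inward pointing condition they can fail at corners of $A$ [3]. Building on [5], Bettiol, Khalil and Vinter [7, Theorem 2.1] nevertheless proved normality for autonomous $F$, assuming that

- $A$ is convex, and
- either $A$ is smooth near $\bar x(S)$, or $\operatorname{int}T^C_{E_0\cap A}(\bar x(S))\ne\emptyset$.

Non-convex sets have been treated under other hypotheses. The normality and non-degeneracy results of [11], [12], [13], [14] use directions that point inward relative to the reference velocity. Such directions may not exist even when $\bar x$ is a straight line. Another approach assumes regular time dependence of the data, and exploits either $L^\infty$ estimates [6], [8] or the behavior of the Hamiltonian [1], [16].

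We keep the classical inward pointing condition and the measurable Lagrangian, and allow $A$ and $E_0$ to be any closed sets. Under the boundedness, continuity and Lipschitz hypotheses of Section 2, we obtain three results.

1. Normality holds unless the minimizer chatters between two velocities that lie on one face of the velocity set, exposed by an inner normal to $A$. Theorem 2.1 combines this with four other local criteria and contains the theorem of [7].
2. A given $F$ yields normality for all costs and constraints allowed by our hypotheses if and only if its Hamiltonian is differentiable in the costate wherever it is positive (Theorem 2.3).
3. For convex $A$, no qualification on the initial point is needed if the data are Dini continuous in time at $S$. No weaker modulus of continuity suffices (Example 6.1).

The proof uses no distance estimate for arbitrary trajectories. We move the minimizer alone to depth $\varepsilon$ inside $A$, at cost $O(\varepsilon)$, and show that this produces bounded multipliers. A related principle in nonlinear programming is the link between multipliers and slopes of the value function [19]. The construction starts from the time delay used in [6]. The main new device, Lemma 5.3, imitates a delay $\tau$ while changing the velocity only on a set of measure $O(\tau)$.

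**Notation.** $\mathbb B$ is the closed unit ball, $d_Y$ the distance to $Y$, and $d_H$ the Hausdorff distance. $N_E$ and $\partial$ denote the limiting normal cone and subdifferential. $T^C_E(x)$ is the Clarke tangent cone and $N_E^C(x)$ is its polar. The contingent cone $T^B_E(x)$ consists of the limits of $(x_i-x)/s_i$ with $x_i\in E$ and $s_i\downarrow0$. We use the norm $\|x\|_{W^{1,1}(a,b)}=|x(a)|+\|\dot x\|_{L^1(a,b)}$. For the standard calculus of these objects see [2], [20].

## 2. Main results

Given a feasible trajectory $\bar x$, put

$$\bar F(t)=F(t,\bar x(t)),\quad \bar L(t)=L(t,\bar x(t),\dot{\bar x}(t)),\quad K(t)=T_A^C(\bar x(t)),\quad N(t)=N_A^C(\bar x(t)).$$

The basic hypotheses involve constants $\delta,c,k>0$.

**(H1)** $A$ and $E_0$ are closed.

**(H2)** On $\{(t,x):t\in[S,T],\ |x-\bar x(t)|\le\delta\}$, the multifunction $F$ has non-empty closed values in $c\mathbb B$, is continuous, and is $k$-Lipschitz in $x$.

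**(H3)** $\operatorname{co}\bar F(t)\cap\operatorname{int}K(t)\neq\emptyset$ for all $t\in[S,T]$.

**(H4)** $g$ is $k$-Lipschitz on $(\bar x(S)+\delta\mathbb B)\times(\bar x(T)+\delta\mathbb B)$. The function $L$ is measurable in $t$ and $k$-Lipschitz in $(x,v)$ on $(\bar x(t)+\delta\mathbb B)\times\mathbb R^n$, and $\bar L$ is integrable.

Let $U^+(t_0)$ be the set of $u$ such that $\{t\in(t_0,t_0+\eta):|\dot{\bar x}(t)-u|<\eta\}$ has positive measure for every $\eta>0$. Define $U^-(t_0)$ in the same way from the left. These are compact subsets of $\bar F(t_0)$, with $U^-(S)=U^+(T)=\emptyset$.

We say that $\bar x$ *chatters on a face at $t_0$* if there are $u,u'$, both in $U^-(t_0)$ or both in $U^+(t_0)$, and $\zeta,\zeta'\in N(t_0)$ such that

$$\zeta\ne0,\qquad \zeta\cdot u=\zeta\cdot u'=\min_{v\in\bar F(t_0)}\zeta\cdot v,\qquad \zeta'\cdot u\ne\zeta'\cdot u'.$$

This is impossible if $N(t_0)$ lies in a half-line. In particular it cannot occur at interior points or smooth boundary points of $A$.

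We call $A$ *approximately convex at $x_0$* (cf. [15]) if, for each $\eta>0$,

$$d_A(x+\lambda(x'-x))\le\eta\lambda|x'-x|$$

for all $\lambda\in[0,1]$ and all $x,x'\in A$ close enough to $x_0$. Convex sets have this property everywhere.

Consider the following conditions at a time $t_0$, where $x_0=\bar x(t_0)$.

**(C1)** $\bar x$ does not chatter on a face at $t_0$.

**(C2)** There are non-decreasing real functions $\omega_1,\omega_2$, with $\omega_1$ continuous, such that for $t'\le t$ near $t_0$, $x$ near $x_0$ and $|v|\le c$,
$$d_H(F(t,x),F(t',x))\le\omega_1(t)-\omega_1(t'),\qquad |L(t,x,v)-L(t',x,v)|\le\omega_2(t)-\omega_2(t').$$

**(C3)** $t_0>S$, and $A$ is approximately convex at $x_0$.

**(C4)** $t_0=S$, $A$ is approximately convex at $x_0$, and there is a non-decreasing $\omega\ge0$ with $\int_0^1\omega(s)s^{-1}ds<\infty$ such that, for $t$ near $S$ and $|v|\le c$,
$$d_H(F(t,x_0),F(S,x_0))+|L(t,x_0,v)-L(S,x_0,v)|\le\omega(t-S).$$

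**(C5)** $t_0=S$, and $T^B_{E_0}(x_0)\cap\operatorname{int}K(S)\neq\emptyset$.

**Theorem 2.1.** *Let $\bar x$ be a $W^{1,1}$ local minimizer for $(P)$ satisfying (H1)–(H4). Suppose that at each $t_0\in[S,T]$ at least one of (C1)–(C5) holds. Then there exist $p\in W^{1,1}([S,T];\mathbb R^n)$ and a finite $\mathbb R^n$-valued Borel measure $\nu$ on $[S,T]$ such that, with $q(t)=p(t)+\nu([S,t])$:*

(i) *$\int_{[S,T]}w(t)\cdot d\nu(t)\le0$ for every continuous $w$ with $w(t)\in K(t)$ for all $t$;*

(ii) *$\dot p(t)\in\operatorname{co}\{\eta:(\eta,q(t))\in\partial L(t,\bar x(t),\dot{\bar x}(t))+N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}$ a.e.;*

(iii) *$(p(S),-q(T))\in\partial g(\bar x(S),\bar x(T))+N_{E_0\cap A}(\bar x(S))\times\{0\}$;*

(iv) *$q(t)\cdot\dot{\bar x}(t)-\bar L(t)=\max_{v\in\bar F(t)}\{q(t)\cdot v-L(t,\bar x(t),v)\}$ a.e.*

The proof is given in Section 4. When multipliers satisfying (i)–(iv) exist, we call $\bar x$ a *normal extremal*.

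**Corollary 2.2.** *Under (H1)–(H4), a $W^{1,1}$ local minimizer $\bar x$ is a normal extremal in each of the following cases.*

(a) *$\dot{\bar x}$ has essential one-sided limits at each time when $\bar x(t)\in\partial A$.*

(b) *$\operatorname{co}\bar F(t)$ is a strictly convex body at each such time.*

(c) *$A$ is convex, $F$ is autonomous, and $L(t,\bar x(S),v)$ is Hölder continuous in $t$ at $S$, uniformly for $|v|\le c$.*

**Proof.** In cases (a) and (b), condition (C1) holds at all times. In case (c), use (C4) at $S$ and (C3) afterwards. □

Case (b) has an exact counterpart.

**Theorem 2.3.** *Let $F:\mathbb R\times\mathbb R^n\rightsquigarrow\mathbb R^n$ be continuous with non-empty compact values, and Lipschitz in $x$ uniformly on bounded sets of $(t,x)$. The following are equivalent.*

(a) *For every choice of $[S,T]$, $A$, $E_0$, $g$ and $L$, every $W^{1,1}$ local minimizer satisfying (H1), (H3) and (H4) is a normal extremal.*

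(b) *The same holds when $A$ is a convex polyhedron, $E_0$ is a point, $g=0$, and $L$ is independent of $x$ and convex in $v$.*

(c) *Whenever $H(t,x,\pi):=\max_{v\in F(t,x)}\pi\cdot v$ is positive, the maximum is attained at only one point. Equivalently, $H(t,x,\cdot)$ is differentiable wherever it is positive.*

**Remark 2.4.** (a) Theorem 2.1 contains [7, Theorem 2.1], with the same conclusions. Convexity of $A$ gives (C3) at every $t_0>S$. Smoothness of $A$ near $\bar x(S)$ gives (C1) at $S$. For convex $A$, any vector in $\operatorname{int}T^C_{E_0\cap A}(\bar x(S))$ verifies (C5).

(b) Take $A=\{|x_2|\le x_1\}$, $F=\{1\}\times[-2,2]$ and $E_0=\{0\}$. The initial qualification of [7] fails. No difference of two velocities belongs to $\operatorname{int}T_A^C(0)$, so no direction at the vertex is inward relative to the reference velocity. Still, for any costs satisfying (H4), every minimizer with piecewise continuous velocity is a normal extremal. On the other hand, we do not cover the measurable dynamics and right end-point constraints allowed in [11], [12].

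(c) If (C2) holds at all times, the conclusion is close to what the estimates of [6], [8] give once the running cost is made a state variable. Here (C2) is needed only where the other conditions fail. To our knowledge, the usefulness of strict convexity was first noticed in [4], in connection with $W^{1,1}$ estimates for a constant velocity set and a conical constraint.

## 3. Interior trajectories with linear estimates

After intersecting $A$ with a large ball, we may assume $A\neq\mathbb R^n$. The *depth* $\rho(x):=d_{\mathbb R^n\setminus A}(x)$ is then 1-Lipschitz, and $x+\rho(x)\mathbb B\subset A$ for $x\in A$.

An *interior sequence up to $b\in(S,T]$* consists of numbers $0<\varepsilon_i\to0$ and $\tau_i\geq0$, and $F$-trajectories $x_i$ on $[S_i,b]$, where $S_i=S+\tau_i$. We require that, for some $C\ge1$, some $v_0\in\operatorname{co}\bar F(S)\cap\operatorname{int}K(S)$ and all $t\in[S_i,b]$,

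$$\begin{gathered}\tau_i\le C\varepsilon_i,\qquad x_i(S_i)\in(E_0\cap A)+\tau_iv_0,\qquad \rho(x_i(t))\ge\varepsilon_i,\\ |x_i(t)-\bar x(t)|\le C\varepsilon_i,\qquad \int_{S_i}^t\big(L(t',x_i,\dot x_i)-\bar L(t')\big)dt'\le C\varepsilon_i,\end{gathered}$$

and that $\|\dot x_i-\dot{\bar x}\|_{L^1(S_i,b)}\to0$. No rate is imposed on this last convergence.

**Theorem 3.1.** *Let $\bar x$ be a feasible trajectory satisfying (H1)–(H4). If one of (C1)–(C5) holds at each time, then there is an interior sequence up to $T$.*

This is proved in Section 5. We record three tools.

**Lemma 3.2.** *Let $x_0\in A$ and let $Z\subset\operatorname{int}T_A^C(x_0)$ be compact. There is $r>0$ such that*
$$y+sz\in A,\qquad\rho(y+sz)\ge\min\{\rho(y),r\}+rs$$
*for all $y\in A\cap(x_0+r\mathbb B)$, $z\in Z+r\mathbb B$ and $s\in[0,r]$.*

**Proof.** Rockafellar's characterization of $\operatorname{int}T^C_A(x_0)$ [18] and compactness give $r>0$ such that $y'+sz'\in A$ for all $y'\in A\cap(x_0+2r\mathbb B)$, $z'\in Z+2r\mathbb B$ and $s\in[0,r]$. Let $y'$ range over $y+\min\{\rho(y),r\}\mathbb B$ and $z'$ over $z+r\mathbb B$. □

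*Filippov's theorem* [2], [20]. Put $C_0=e^{k(T-S)}$. Let $y$ be an arc on $[\alpha,b]$ within $\delta/2$ of $\bar x$, and let $D(t)=\int_\alpha^td_{F(t',y(t'))}(\dot y(t'))dt'$. If $C_0D(b)\le\delta/2$, there is an $F$-trajectory $x$ with $x(\alpha)=y(\alpha)$ and $\|\dot x-\dot y\|_{L^1(\alpha,t)}\le C_0D(t)$ for all $t$.

*Aumann's theorem* [2]. Let $\Gamma$ be a bounded measurable multifunction on an interval, with non-empty closed values. For each measurable selection of $\operatorname{co}\Gamma$ there is a measurable selection of $\Gamma$ with the same integral.

## 4. Proof of Theorem 2.1

Reduce $\delta$ so that $\bar x$ is optimal within $W^{1,1}$ distance $\delta$. Take an interior sequence up to $T$. Subtracting $\bar L(t)$ from $L$ and a constant from $g$, we may assume $\bar L=0$ and $J(\bar x)=0$. Set

$$E_i=(E_0\cap A)+\tau_iv_0,\qquad J_i(x)=g(x(S_i),x(T))+\int_{S_i}^TL(t,x,\dot x)\,dt,$$

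and write $\|\cdot\|_i$ for the norm of $W^{1,1}(S_i,T)$. For $\delta'\in(0,\delta/4]$, let $\mathcal W_i$ be the set of $F$-trajectories on $[S_i,T]$ with

$$x(S_i)\in E_i,\qquad\|x-\bar x\|_i\le\delta',\qquad\min_t\rho(x(t))\ge\varepsilon_i/2 .$$

This is a complete metric space. Below, $i$ is always large, so that $x_i\in\mathcal W_i$.

**Step 1.** We claim that, for small $\delta'$, there is $C_1>0$ such that

$$J_i(x_i)\le C_1\varepsilon_i,\qquad J_i\ge-C_1\varepsilon_i\ \text{ on }\mathcal W_i.\tag{1}$$

The first inequality follows from the definition of an interior sequence. For the second, take $x\in\mathcal W_i$. If $\tau_i=0$, then $x$ is feasible and $J_i(x)\ge0$.

Otherwise put $\xi=x(S_i)-\tau_iv_0\in E_0\cap A$, and take $r$ from Lemma 3.2 for $\bar x(S)$ and $Z=\{v_0\}$. Apply Aumann's theorem between consecutive points $S+\tau_i(1+r/(4c))^{-j}$, $j\geq 0$. This gives a measurable $u(t)\in\bar F(S)$ on $[S,S_i]$ with

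$$\int_S^{S_i}u=\tau_iv_0,\qquad\Big|\int_S^t(u-v_0)\Big|\le\frac r2(t-S).$$

Extend $x$ to $[S,S_i]$ by $x(t)=\xi+\int_S^tu$. Fix $\beta>0$ with $C_0\beta\le\min\{r/2,1/(2C)\}$. For small $\delta'$ and large $i$, we have $|\xi-\bar x(S)|\le r$ and, by continuity of $F$, $d_{F(t,x(t))}(u(t))\le\beta$ on $[S,S_i]$. Filippov's theorem gives an $F$-trajectory $z$ with $z(S)=\xi$ and

$$\|\dot z-\dot x\|_{L^1(S,t)}\le C_0\beta\min\{t-S,\tau_i\}.$$

On $[S,S_i]$ we have $z(t)\in\xi+(t-S)(v_0+r\mathbb B)\subset A$. On $[S_i,T]$ we have $|z-x|\le\varepsilon_i/2$, so again $z(t)\in A$. Thus $z$ is feasible, and its $W^{1,1}$ distance from $\bar x$ is at most $\delta'+O(\varepsilon_i)\le\delta$. By optimality and (H4),

$$0\le J(z)\le J_i(x)+O(\varepsilon_i),$$

uniformly in $x$. This proves (1).

**Step 2.** On $\mathcal W_i$ define the continuous functional

$$\Phi_i(x)=J_i(x)+5C_1\max_t\big(\varepsilon_i-\rho(x(t))\big)^+.$$

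By (1), $\Phi_i(x_i)=J_i(x_i)\le\inf\Phi_i+2C_1\varepsilon_i$. Ekeland's principle [10] gives $\hat x_i\in\mathcal W_i$ that minimizes $\Phi_i+\sqrt{\varepsilon_i}\,\|\cdot-\hat x_i\|_i$ and satisfies

$$\Phi_i(\hat x_i)\le C_1\varepsilon_i,\qquad\|\hat x_i-x_i\|_i\le2C_1\sqrt{\varepsilon_i}.$$

Using (1) again, the penalty term at $\hat x_i$ is at most $2C_1\varepsilon_i$. Hence $\rho(\hat x_i(t))\ge3\varepsilon_i/5$ for all $t$. Also $\|\hat x_i-\bar x\|_i\to0$. Neither inequality in the definition of $\mathcal W_i$ is therefore active at $\hat x_i$.

**Step 3.** We remove the maximum by adding state variables, as in [7]. Put

$$g_i(x,x')=g(x,x')+\sqrt{\varepsilon_i}\,|x-\hat x_i(S_i)|,\qquad L_i(t,x,v)=L(t,x,v)+\sqrt{\varepsilon_i}\,|v-\dot{\hat x}_i(t)|.$$

Then $\hat x_i$ is the first component of a $W^{1,1}$ local minimizer for

$$\begin{cases}\text{Minimize } g_i(x(S_i),x(T))+5C_1y(T)+z(T)\\ \dot x\in F(t,x),\quad\dot y=0,\quad\dot z\ge L_i(t,x,\dot x)\quad\text{a.e.},\\ \varepsilon_i-\rho(x(t))-y(t)\le0\quad\text{on }[S_i,T],\\ (x,y,z)(S_i)\in E_i\times[0,\infty)\times\{0\}.\end{cases}$$

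We use the following case of [20, Theorem 10.3.1]. Let $X$ be a $W^{1,1}$ local minimizer of $\tilde g(X(\alpha),X(T))$ subject to $\dot X\in G(t,X)$, $h(X)\le0$ and $X(\alpha)\in E$. Assume that $\tilde g$ and $h$ are locally Lipschitz and $E$ is closed. Assume also that $G$ is measurable, has non-empty closed values, and is uniformly Lipschitz in the state near $X(t)$. Then there are $\lambda\ge0$, an arc $P$ and a finite measure $\mu\ge0$ carried by $\{t:h(X(t))=0\}$, not all zero, and a $\mu$-measurable $\gamma(t)\in\operatorname{co}\partial h(X(t))$, such that $Q(t)=P(t)+\int_{[\alpha,t]}\gamma\,d\mu$ satisfies

$$\begin{gathered}\dot P\in\operatorname{co}\{\eta:(\eta,Q)\in N_{\operatorname{Gr}G(t,\cdot)}(X,\dot X)\},\qquad Q\cdot\dot X=\max_{V\in G(t,X)}Q\cdot V\quad\text{a.e.},\\ (P(\alpha),-Q(T))\in\lambda\partial\tilde g(X(\alpha),X(T))+N_E(X(\alpha))\times\{0\}.\end{gathered}$$

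In our problem write $P=(p_i,\psi,\phi)$, $\mu=\mu_i$ and $\gamma=(\gamma_i,-1,0)$, and let $q_i$ be the first component of $Q$. The functions $\psi,\phi$ are constant, and transversality gives

$$\psi\le0,\qquad\|\mu_i\|-\psi=5C_1\lambda,\qquad\phi=-\lambda.$$

Since $L_i$ is Lipschitz, the intersection rule for normal cones gives

$$\dot p_i\in\operatorname{co}\{\eta:(\eta,q_i)\in\lambda\partial L_i(t,\hat x_i,\dot{\hat x}_i)+N_{\operatorname{Gr}F(t,\cdot)}(\hat x_i,\dot{\hat x}_i)\}.\tag{2}$$

Recall that $(\eta,q)\in N_{\operatorname{Gr}F(t,\cdot)}$ implies $|\eta|\le k|q|$. If $\lambda=0$, then $\mu_i=0$, $\psi=\phi=0$, $p_i(T)=0$ and $|\dot p_i|\le k|p_i|$. All multipliers would vanish, so we may take $\lambda=1$. Then $\|\mu_i\|\le5C_1$, and

$$(p_i(S_i),-q_i(T))\in\partial g_i(\hat x_i(S_i),\hat x_i(T))+N_{E_0\cap A}(\hat x_i(S_i)-\tau_iv_0)\times\{0\},\tag{3}$$

$$\dot{\hat x}_i(t)\ \text{ maximizes }\ q_i(t)\cdot v-L_i(t,\hat x_i(t),v)\ \text{ over }F(t,\hat x_i(t))\ \text{ a.e.},\tag{4}$$

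$$\gamma_i(t)\in\operatorname{co}\partial(-\rho)(\hat x_i(t)),\qquad0<\rho(\hat x_i(t))\le\varepsilon_i\qquad\mu_i\text{-a.e.}\tag{5}$$

**Step 4.** We have $|\gamma_i|\le1$, $|q_i(T)|\le k$ and $|\dot p_i|\le\mathrm{const}\,(1+|q_i|)$. By Gronwall's inequality, $p_i$, $q_i$ and $\dot p_i$ are uniformly bounded. Extend $p_i$ to $[S,S_i]$ as a constant. Along a subsequence:

- $p_i\to p$ uniformly and $\dot p_i\to\dot p$ weakly in $L^1$;
- $\mu_i$ and $\gamma_i\mu_i$ converge weakly\*, the latter to a measure $\nu$;
- $\dot{\hat x}_i\to\dot{\bar x}$ a.e.

Then $q_i(t)\to q(t)$ for $t=T$ and for all but countably many other $t$. Conditions (iii) and (iv) follow from (3) and (4).

Let $\Xi(t)$ be the set whose convex hull appears in (ii). The corresponding sets in (2) are uniformly bounded. For a.e. $t$ their cluster points lie in $\Xi(t)$, because limiting normal cones and subdifferentials have closed graphs. Thus the distance from $\dot p_i(t)$ to the compact convex set $\operatorname{co}\Xi(t)$ tends to $0$ a.e. Mazur's lemma gives (ii).

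It remains to prove (i). By Lemma 3.2, a vector in $\operatorname{int}K(t_0)$ lies in $\operatorname{int}K(t)$ for $t$ near $t_0$. A partition of unity therefore gives a continuous selection of $\operatorname{int}K(\cdot)$. Adding a small multiple of it to $w$, we may assume $w(t)\in\operatorname{int}K(t)$ for all $t$.

Apply Lemma 3.2 at $\bar x(t_0)$ with $Z=\{w(t_0)\}$. For large $i$ and $t$ near $t_0$ satisfying (5), it shows that $\rho$ is non-decreasing in the direction $w(t)$ on a neighborhood of $\hat x_i(t)$. Hence $\gamma_i(t)\cdot w(t)\le0$. By compactness of $[S,T]$, this holds $\mu_i$-a.e. for large $i$. Integrating and passing to the limit gives (i). □

## 5. Proofs of Theorems 3.1 and 2.3

### Proof of Theorem 3.1

We construct perturbations on short intervals for the frozen velocity sets $\bar F(t)$, and then join them.

**Step 1. Relaxed arcs.** Put

$$\Gamma(t)=\{(u,\ L(t,\bar x(t),u)-\bar L(t),\ |u-\dot{\bar x}(t)|):u\in\bar F(t)\}.$$

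A *relaxed arc* is a triple $(y,\ell,m)$ such that $y$ is absolutely continuous and $(\dot y,\ell,m)$ is a measurable selection of $\operatorname{co}\Gamma$. Suppose that $\dot y=(1-\theta)\dot{\bar x}+\theta f$, with measurable $\theta(t)\in[0,1]$ and $f(t)\in\operatorname{co}\bar F(t)$. By measurable selection, $y$ can be completed to a relaxed arc with

$$m\le2c\theta,\qquad|\ell|\le2ck\theta.\tag{6}$$

**Lemma 5.1.** *There is a constant $C_2$ with the following property. Take a relaxed arc $(y,\ell,m)$ on $[\alpha,b]$, a point $\xi$ and $\sigma>0$, and put*
$$\Delta(t)=\sigma+|\xi-y(\alpha)|+\max_{[\alpha,t]}|y-\bar x|.$$
*If $C_2\Delta(b)\le\delta$, there is an $F$-trajectory $x$ with $x(\alpha)=\xi$ such that, for all $t\in[\alpha,b]$,*
$$\begin{gathered}|x(t)-y(t)|\le\sigma+|\xi-y(\alpha)|+C_2(t-\alpha)\Delta(t),\\ \int_\alpha^t(L(t',x,\dot x)-\bar L)\le\int_\alpha^t\ell+C_2\Delta(b),\qquad\int_\alpha^b|\dot x-\dot{\bar x}|\le\int_\alpha^bm+C_2\Delta(b).\end{gathered}$$

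**Proof.** Aumann's theorem, applied on a fine partition, gives a selection of $\Gamma$ whose primitive stays within $\sigma$ of that of $(\dot y,\ell,m)$. Let $u$ be its first component, and put $\tilde y(t)=\xi+\int_\alpha^tu$. Then $|\tilde y(t)-\bar x(t)|\le\Delta(t)$, so $d_{F(t,\tilde y(t))}(u(t))\le k\Delta(t)$. Filippov's theorem gives $x$ with $\|\dot x-u\|_{L^1(\alpha,t)}\le C_0k(t-\alpha)\Delta(t)$. The estimates follow from this and (H4). □

**Step 2. Local constructions.** We say that *property (D) holds at $t_0$* if there are a vector $v\in\operatorname{co}\bar F(t_0)\cap\operatorname{int}K(t_0)$, a compact set $Z\subset\operatorname{int}K(t_0)$ and $R>0$ for which the following is true.

For each $\eta\in(0,1)$ there are a constant $C_\eta$ and an interval $[a,b]\subset[S,T]$, of length at most $\eta$, which is a neighborhood of $t_0$ relative to $[S,T]$. For every small $\tau>0$ there are a relaxed arc $(y,\ell,m)$ on $[a+\tau,b]$ and a non-decreasing function $s(\cdot)\ge\tau$ such that:

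**(D1)** $y(a+\tau)=\bar x(a)+\tau v$;

**(D2)** $y(t)\in A+s(t)(Z+R\eta\mathbb B)$ and $|y(t)-\bar x(t)|\le Rs(t)$ for all $t$;

**(D3)** $s(b)\le C_\eta\tau$, $\int_{a+\tau}^t\ell\le C_\eta\tau$ for all $t$, and $\int_{a+\tau}^bm\to0$ as $\tau\downarrow0$.

**Lemma 5.2.** *Each of (C1)–(C4) implies (D).*

The case (C1) rests on a discrete statement. Fix $t_0$, and abbreviate $V=\operatorname{co}\bar F(t_0)$, $K=K(t_0)$ and $U^\pm=U^\pm(t_0)$. Fix any $v\in V\cap\operatorname{int}K$.

**Lemma 5.3.** *Assume (C1) at $t_0$. There are an integer $M$ and a compact convex set $Z\subset\operatorname{int}K$ with the following property. Let $u_0,u_1,\dots$ be a finite list made of elements of $U^-$ followed by elements of $U^+$, where either group may be empty. Then there are $f_0=v$ and $f_1,f_2,\dots\in V$, depending in a Borel way on the list, such that $f_j\ne u_j$ for at most $2M$ indices $j\ge1$, and*
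$$z_j:=u_j+\sum_{i=0}^j(f_i-u_i)\in Z\quad\text{for all }j.$$

**Proof.** Choose $\beta\in(0,c]$ with $v+3\beta\mathbb B\subset K$. Let $\Pi$ be the orthogonal projection onto the span of $N(t_0)$, so that $\ker\Pi\subset K$. Consider the compact set

$$\mathcal D=\{(u,u')\in(U^-\times U^-)\cup(U^+\times U^+):|\Pi(u-u')|\ge\beta\}.$$

For $(u,u')\in\mathcal D$, the convex set $2V-u-u'$ meets $\operatorname{int}K$. Otherwise separation gives $\zeta\in N(t_0)\setminus\{0\}$ with $\zeta\cdot(u+u')\le2\min_{e\in V}\zeta\cdot e$. Both $u$ and $u'$ would then attain this minimum. Since $\Pi u\ne\Pi u'$, this contradicts (C1).

By compactness, there are $\sigma>0$ and a Borel map $e:\mathcal D\to V$, taking finitely many values, such that

$$2e(u,u')-u-u'+\sigma\mathbb B\subset K\quad\text{on }\mathcal D.$$

Outside $\mathcal D$, put $e(u,u')=(u+u')/2$. Set $\theta=\beta/(2c)$, and choose $M$ with $\theta\sigma(M-1)\ge2c$.

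We now mark certain indices. Let $j_0=0$. For $l<2M$, let $j_{l+1}$ be the first $j>j_l$ with $|\Pi(u_j-u_{j_l})|\ge\beta$, if there is one. Write $w_l=u_{j_l}$. Whenever $j_{2h+1}$ exists, put

$$e_h=e(w_{2h},w_{2h+1}),\qquad d_h=2e_h-w_{2h}-w_{2h+1}.$$

The list passes from $U^-$ to $U^+$ at most once. Hence $d_h+\sigma\mathbb B\subset K$ for all $h$ with at most one exception, for which $d_h=0$.

Define $f_0=v$, put $f_j=u_j$ at unmarked indices, and set

$$f_{j_l}=w_{l-1}+\theta(e_h-w_{l-1})\quad\text{for }l\in\{2h+1,2h+2\}.$$

If $j_l$ is the last marked index not exceeding $j$, telescoping gives

$$z_j=v+(u_j-w_l)+\theta\sum_{2h+2\le l}d_h+\chi_l.$$

Here $\chi_l=0$ for even $l$, and $|\chi_l|\le2c\theta=\beta$ for odd $l$.

If $l<2M$, then $u_j-w_l\in\beta\mathbb B+\ker\Pi$, so $z_j+\beta\mathbb B\subset K$. If $l=2M$, then $\theta\sum_{h<M}d_h+2c\mathbb B\subset K$ and $|u_j-w_l|\le2c$, which gives the same inclusion. We may therefore take

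$$Z=\{z:|z|\le(4M+3)c,\ z+\beta\mathbb B\subset K\}.\qquad\square$$

**Proof of Lemma 5.2.** Given $\eta$, we always take $[a,b]$ so short that $d_H(\bar F(t),\bar F(t_0))\le\eta$ on it, and we start $y$ according to (D1).

*Case (C1).* Shorten $[a,b]$ so that there is a Borel function $u$ with $|u-\dot{\bar x}|\le\eta$ a.e., taking values in $U^-$ before $t_0$ and in $U^+$ afterwards. For each $t'\in[a,a+\tau)$, apply Lemma 5.3 to the list $u_j=u(t'+j\tau)$, where $t'+j\tau<b$. Set $f(t'+j\tau)=f_j$ and $z(t'+j\tau)=z_j$.

The set $G=\{t\ge a+\tau:f(t)\ne u(t)\}$ has measure at most $2M\tau$. Translates of an interval of length $\tau$ tile the line, so for $t\ge a+\tau$,

$$\int_{t-\tau}^tu+\int_a^t(f-u)=\int_{t-\tau}^tz\ \in\ \tau Z.\tag{7}$$

Let $\dot y(t)$ be the projection of $f(t)$ onto $\operatorname{co}\bar F(t)$ for $t\in G$, and let $\dot y=\dot{\bar x}$ elsewhere on $[a+\tau,b]$. Extend $y$ to $[a,a+\tau]$ with velocity $v$. Then

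$$y(t)-\bar x(t-\tau)=\int_{t-\tau}^t\dot{\bar x}+\int_a^t(\dot y-\dot{\bar x}).$$

The integrands $\dot y-\dot{\bar x}$ and $f-u$ vanish outside $[a,a+\tau]\cup G$, and differ by at most $2\eta$ on that set. Comparing with (7), we get

$$y(t)\in\bar x(t-\tau)+\tau\big(Z+(4M+3)\eta\mathbb B\big),\qquad|y(t)-\bar x(t)|\le2c(2M+1)\tau.$$

Thus (D2) holds with $s\equiv\tau$ and $R=(4M+3)(1+c)$. Condition (D3) follows from (6), with $\theta$ the indicator function of $G$.

*Case (C2).* Let $\dot y(t)$ be a measurable choice of a point of $\bar F(t)$ nearest to $\dot{\bar x}(t-\tau)$, and let $(\dot y,\ell,m)$ be the corresponding element of $\Gamma(t)$. For $j=1,2$,

$$\int_{a+\tau}^b(\omega_j(t)-\omega_j(t-\tau))\,dt\le\tau(\omega_j(b)-\omega_j(a)).$$

Hence, for a short enough interval,

$$\int_{a+\tau}^b|\dot y(t)-\dot{\bar x}(t-\tau)|\,dt\le\tau\big(\omega_1(b)-\omega_1(a)+kc(b-a)\big)\le\eta\tau.$$

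So $y(t)\in\bar x(t-\tau)+\tau(v+\eta\mathbb B)$. This gives (D2) with $s\equiv\tau$, $Z=\{v\}$ and $R=2c+1$. Continuity of translation in $L^1$ gives $\int m\to0$. Finally,

$$\ell(t)\le\bar L(t-\tau)-\bar L(t)+\omega_2(t)-\omega_2(t-\tau)+kc\tau+k|\dot y(t)-\dot{\bar x}(t-\tau)|.$$

Under (C2), $\bar L$ is essentially bounded near $t_0$. Integration therefore gives (D3).

In the two remaining cases we use convex combinations with past velocities, in the spirit of [9]. Put $\bar v(t)=(\bar x(t)-\bar x(a))/(t-a)$. On a short enough interval, approximate convexity gives

$$d_A(\bar x(t)-s\bar v(t))\le c\eta s\quad\text{for }0\le s\le t-a.$$

Consequently (D2) holds, with $Z=\{v\}$ and $R=2c+2$, as soon as

$$s(t)\le t-a,\qquad|y(t)-\bar x(t)-s(t)(v-\bar v(t))|\le2\eta s(t).\tag{8}$$

Note that (D1) reads $(y-\bar x)(a+\tau)=\tau(v-\bar v(a+\tau))$.

*Case (C3).* Choose $a<t_0$ to be a point of differentiability of $\bar x$. Take $a'\in(a,b)$ such that the oscillation of $\bar v$ on $(a,a']$ is at most $\eta$. Let $\tilde v(t)$ be the projection of $v$ onto $\operatorname{co}\bar F(t)$. For small $\tau$ put

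$$\theta=\frac{2c\tau}{\eta(a'-a)}<1,\qquad\dot y=(1-\theta)\dot{\bar x}+\theta\tilde v,\qquad s(t)=(1-\theta)\tau+\theta(t-a).$$

Then $\tau\le s(t)\le t-a$, and integration gives

$$y(t)-\bar x(t)-s(t)(v-\bar v(t))=(1-\theta)\tau\big(\bar v(t)-\bar v(a+\tau)\big)+\theta\int_{a+\tau}^t(\tilde v-v).$$

The last term has norm at most $\eta s(t)$. The first term on the right has norm at most $\eta\tau$ if $t\le a'$. If $t\ge a'$, its norm is at most $2c\tau=\eta\theta(a'-a)\le\eta s(t)$. This proves (8), and (6) gives (D3).

*Case (C4).* Here $a=S$. Define

$$\Sigma(t)=\operatorname{co}\{(u,L(t,\bar x(t),u)):u\in\bar F(t)\},\qquad X=(\dot{\bar x},\bar L),\qquad\bar X(t)=\frac1{t-S}\int_S^tX.$$

The function $X$ is essentially bounded near $S$, and the first component of $\bar X$ is $\bar v$. Let $\tilde\omega(s)$ be a sufficiently large constant multiple of $\omega(s)+s$. By (C4), (H2) and (H4), $d_{\Sigma(t)}(X(t'))\le\tilde\omega(t-S)$ for a.e. $t'\le t$. By convexity, the projection $Y(t)$ of $\bar X(t)$ onto $\Sigma(t)$ satisfies $|Y(t)-\bar X(t)|\le\tilde\omega(t-S)$.

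On $[S+\tau,b]$ set

$$(\dot y-\dot{\bar x},\ \ell)=\frac{\tau}{t-S}\,(Y-X).$$

This can be completed to a relaxed arc with $m\le2c\tau/(t-S)$, so $\int m=O(\tau|\log\tau|)\to0$. Since $\dot{\bar X}=(X-\bar X)/(t-S)$, for $b$ close to $S$ we have

$$\Big|\int_{S+\tau}^t(\dot y-\dot{\bar x},\ell)-\tau\big(\bar X(S+\tau)-\bar X(t)\big)\Big|\le\tau\int_0^{b-S}\frac{\tilde\omega(s)}s\,ds\le\eta\tau.$$

The first component gives (8) with $s\equiv\tau$. The second gives the bound on $\int\ell$ in (D3). □

**Step 3. Joining the constructions.** Suppose that (D) holds at $t_0$. Take $r$ from Lemma 3.2 for $\bar x(t_0)$ and $Z\cup\{v\}$. Fix $\eta$ so small that

$$R\eta\le r,\qquad c\eta\le r/2,\qquad C_2\eta(R+r)\le r/4,$$

and $d_H(\bar F(t),\bar F(t_0))\le r/16$ on the associated interval $[a,b]$. For small $\tau$, (D2) and Lemma 3.2 give $\rho(y(t))\ge rs(t)$.

Take any $\xi$ with

$$|\xi-\bar x(a)-\tau v|\le r\tau/8,\tag{9}$$

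and apply Lemma 5.1 on $[a+\tau,b]$ with $\sigma=r\tau/8$. Since $\Delta(t)\le(R+r)s(t)$, the resulting $F$-trajectory satisfies $|x(t)-y(t)|\le rs(t)/2$. Together with (D3), this gives $x(a+\tau)=\xi$ and, uniformly in $t\in[a+\tau,b]$,

$$\begin{gathered}\rho(x(t))\ge r\tau/2,\qquad|x(t)-\bar x(t)|=O(\tau),\\ \int_{a+\tau}^t(L(t',x,\dot x)-\bar L)\le O(\tau),\qquad\int_{a+\tau}^b|\dot x-\dot{\bar x}|=o(1).\end{gathered}\tag{10}$$

We first obtain an interior sequence up to some $b>S$. If (D) holds at $S$, use (10) with $a=S$, $\tau=\tau_i\downarrow0$ and $\xi=\bar x(S)+\tau_iv$. Take $v_0=v$ and $\varepsilon_i=r\tau_i/2$.

Otherwise (C5) holds, and there are points $\bar x(S)+s_iz_i\in E_0$ with $s_i\downarrow0$ and $z_i\to z\in\operatorname{int}K(S)$. Filippov's theorem, applied to $\bar x+s_iz_i$, gives $F$-trajectories $x_i$ from these points with

$$\|\dot x_i-\dot{\bar x}\|_{L^1(S,b)}\le C_0k(b-S)s_i|z_i|.$$

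Let $r'$ be given by Lemma 3.2 for $\bar x(S)$ and $\{z\}$. For $b$ close to $S$ and large $i$, we have $x_i(t)\in\bar x(t)+s_i(z+r'\mathbb B)$, so $\rho(x_i(t))\ge r's_i$ on $[S,b]$. This is an interior sequence with $\tau_i=0$ and $\varepsilon_i=r's_i$.

Now let $t_0>S$ be the supremum of the times up to which an interior sequence exists. One of (C1)–(C3) holds at $t_0$, and hence so does (D). Choose $[a,b]$ as above, with $S<a<t_0$. By restriction, there is an interior sequence $(x_i)$ up to $a$, with some constant $C$.

Put $\tau=32C\varepsilon_i/r$, and let $\tilde v(t)$ be the projection of $v$ onto $\operatorname{co}\bar F(t)$. On $[a,a+\tau]$ consider

$$y^0(t)=x_i(a)+\int_a^t\tilde v\ \in\ x_i(a)+(t-a)\Big(v+\frac r{16}\mathbb B\Big).$$

Lemma 3.2 gives $\rho(y^0(t))\ge\varepsilon_i$. Lemma 5.1, with $\sigma=\tau^2$, extends $x_i$ to $[a,a+\tau]$ with $|x_i-y^0|=O(\tau^2)$. For large $i$ the depth on this interval is at least $\varepsilon_i/2$, and

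$$|x_i(a+\tau)-\bar x(a)-\tau v|\le\frac{r\tau}{32}+\frac{r\tau}{16}+O(\tau^2)\le\frac{r\tau}8.$$

Thus (9) holds, and (10) extends $x_i$ up to $b$. The interval $[a,a+\tau]$ contributes $O(\varepsilon_i)$ to the cost and to the velocity error. We have obtained an interior sequence up to $b$, with $\varepsilon_i/2$ in place of $\varepsilon_i$ and a larger constant.

Hence $b\le t_0$. Since $[a,b]$ is a relative neighborhood of $t_0$, this forces $b=t_0=T$. □

### Proof of Theorem 2.3

Assume (c). For $\zeta\in N(t)\setminus\{0\}$, hypothesis (H3) gives $H(t,\bar x(t),-\zeta)>0$. So $\zeta\cdot v$ has only one minimizer over $\bar F(t)$, and (C1) holds at all times. Theorem 2.1 gives (a). Clearly (a) implies (b).

Suppose that (c) fails. We construct a problem violating (b).

**Step 1.** After a translation and a scaling of $\pi$, we have $H(0,0,\pi)=1$, attained at distinct points $u_+,u_-\in F(0,0)$. These are linearly independent, so there is $\xi$ with $\xi\cdot u_\pm=\pm4$. Put

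$$A=\{x:|\xi\cdot x|\le\pi\cdot x\},\qquad E_0=\{0\},\qquad g=0,\qquad v=(u_++u_-)/2,$$

and choose $r>0$ with $v+2r\mathbb B\subset A$. Let $c$ and $k$ be a bound and a Lipschitz constant for $F$ on $[0,1]\times\mathbb B$.

We work on $[0,T]$ with $T$ small. Then $d_{\operatorname{co}F(t,x(t))}(v)\le r$ along every $F$-trajectory from $0$. Since $A\subset T^C_A(x)$ for $x\in A$, hypothesis (H3) holds along every feasible trajectory. Feasible trajectories exist, by the Aumann–Filippov construction in Step 1 of Section 4, and they form a complete subset of $W^{1,1}$.

Let $\kappa(t)=(-1)^j$ on $(2^{-j-1},2^{-j}]$, and put $\beta=1/(8c)$. Ekeland's principle, applied to $\int_0^T\kappa\,\xi\cdot\dot x\,dt$, gives a feasible $\bar x$ that is a global minimizer for the Lagrangian

$$L(t,u)=\kappa(t)\,\xi\cdot u+\beta|u-\dot{\bar x}(t)|.$$

Suppose that $\bar x$ is a normal extremal.

**Step 2.** Below, $C'$ denotes constants independent of $T$. By (iii), $q(T)=0$, so

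$$q=\tilde q+e,\qquad\tilde q(t)=-\nu((t,T]),\qquad e(t)=p(t)-p(T).$$

Test (i) with $\varphi(t)z$, where $\varphi\ge0$ is continuous and $z\in A$. This shows that $\tilde q(t)\cdot z\ge0$ for all $z\in A$. Testing with $\pm\bar x(t)$ and using Fubini's theorem gives

$$\int_0^T\tilde q\cdot\dot{\bar x}\,dt=-\int_{[0,T]}\bar x\cdot d\nu=0.$$

By (iv), $q\cdot u\le q\cdot\dot{\bar x}+C'$ for all $u\in\operatorname{co}\bar F(t)$. Take $u$ within $r$ of $v$, so that $u+r\mathbb B\subset A$. Then

$$r|\tilde q|\le\tilde q\cdot u\le\tilde q\cdot\dot{\bar x}+2c|e|+C'.$$

Integration yields $\|\tilde q\|_{L^1}\le C'T(1+\|e\|_\infty)$. By (ii), $|\dot p|\le C'(1+|q|)$, and therefore $\|e\|_\infty\le C'T(1+\|e\|_\infty)$. If $T$ was chosen small enough, then $\|e\|_\infty\le1/(8c)$.

**Step 3.** The dual cone of $A$ is generated by $\pi+\xi$ and $\pi-\xi$. Hence

$$q(0+)=\alpha\pi+\alpha'\xi+e(0),\qquad\alpha\ge0.$$

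Choose a sign $\sigma$ with $\sigma\alpha'\ge0$. Consider the dyadic intervals $(t/2,t]$ on which $\kappa=-\sigma$. As $t\to0$, the mean velocities $2(\bar x(t)-\bar x(t/2))/t$ have a cluster point $\bar u\in\operatorname{co}F(0,0)$. In particular $\pi\cdot\bar u\le1$. Feasibility gives $|\xi\cdot\bar x(t)|\le\pi\cdot\bar x(t)\le t+o(t)$, so $|\xi\cdot\bar u|\le3$.

Apply (iv) on these intervals with velocities tending to $u_\sigma$. Averaging and passing to the limit gives

$$(q(0+)+\sigma\xi)\cdot(u_\sigma-\bar u)\le2c\beta=\tfrac14.$$

But the left side is at least

$$\alpha(1-\pi\cdot\bar u)+(|\alpha'|+1)(4-3)-2c|e(0)|\ge\tfrac34.$$

This contradiction shows that (b) fails. □

## 6. Examples

The examples use the wedge and zigzag geometry of [3] and [7]. The example in [7] exhibits abnormal multipliers, but it also admits the normal multipliers $p=0$, $\nu=0$. In the examples below there are no normal multipliers at all.

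**Example 6.1 (the Dini condition is sharp).** Let $\omega\ge0$ be non-decreasing, with $\omega(0+)=0$ and $\int_0^1\omega(s)s^{-1}ds=\infty$. Put $t_j=3^{-j}$ and $I_j=[t_{2j+1},t_{2j}]$ for $j\ge0$.

Define $z(0)=0$ and $z(t)=(-1)^jt$ on $I_j$. Interpolate affinely on the gaps, where the slope is $\pm2$. Then $|z(t)|\le t$.

For $m\ge1$ let $a_m=\min\{1,\omega(t_{4m+1})\}$, so that $\sum a_m=\infty$. Let $\kappa$ rise affinely from $0$ to $a_m$ on $I_{2m}$, remain constant on the following gap, and fall affinely to $0$ on $I_{2m-1}$. Let $\kappa=0$ elsewhere. Then $\kappa$ is continuous, $0\le\kappa\le\min\{1,\omega\}$, $\kappa(1)=0$, and $\dot\kappa(t)z(t)=|\dot\kappa(t)|\,t$ a.e.

On $[0,1]$ take

$$F=\{1\}\times[-2,2],\quad A=\{|x_2|\le x_1\},\quad E_0=\{0\},\quad g=0,\quad L(t,v)=\kappa(t)v_2,$$

and $\bar x(t)=(t,z(t))$. Let $0<D\le1$. If $|x_2(t)|\le t$ on $[D,1]$, integration by parts gives

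$$\int_D^1\kappa(\dot x_2-\dot z)=-\kappa(D)(x_2-z)(D)+\int_D^1\dot\kappa(z-x_2)\ge-2D.\tag{11}$$

Letting $D\downarrow0$ shows that $\bar x$ is a global minimizer. Hypotheses (H1)–(H4) hold, $A$ is convex, and $|L(t,v)-L(0,v)|\le\omega(t)|v|$.

On each $I_j$, the slope $\dot z=\pm1$ is interior to $[-2,2]$. Condition (iv) would force $q_2=\kappa$ a.e. there. The variation of $q_2$ would then be at least $\sum a_m=\infty$. So $\bar x$ is not a normal extremal.

**Example 6.2 (convexity cannot simply be deleted from the theorem of [7]).** Extend $z$ and $\kappa$ by $0$ to $[-1,0]$. On $[-1,1]$ take

$$\begin{gathered}F=\{1\}\times[-2,2]\times[0,1],\qquad A=\{x_1\ge|x_2|+2\min\{x_3,0\}\},\\ E_0=\{(-1,0,-1)\},\qquad g=-6x_3(1),\qquad L(t,v)=\kappa(t)v_2,\end{gathered}$$

and $\bar x(t)=(t,z(t),t)$. The initial point is interior to $A$. Since $A$ is the epigraph of a Lipschitz function of $(x_2,x_3)$, the velocity $(1,0,0)$ verifies (H3) at every point of $A$.

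For a feasible $x$, put $D=1-x_3(1)\ge0$. Then $x_3(t)\ge t-D$, so $|x_2(t)|\le t$ for $t\ge D$. Combining (11) with the bound $|\kappa(\dot x_2-\dot z)|\le4$, we get

$$\int_{-1}^1\kappa(\dot x_2-\dot z)\ge-6D.$$

This also holds for $D=0$, by passing to the limit in (11), and for $D>1$, by the same bound. Hence $J(x)\ge J(\bar x)$.

As in Example 6.1, condition (iv) is incompatible with bounded variation of $q$. Thus $\bar x$ is a minimizer and not a normal extremal, although every hypothesis of [7, Theorem 2.1] other than convexity holds. In agreement with Theorem 2.1, it chatters on a face at $t=0$.
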